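\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\rIT}{\rho_{\rm IT}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ov}{Overlap}

\title{The critical window of high-dimensional\\ Gaussian mixture clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of $m=\lfloor\alpha n\rfloor$ points drawn from a mixture of $r$ Gaussians in $n$ dimensions. For $r>4+2\sqrt\alpha$, Lesieur et al.\ found that the best achievable overlap jumps at a signal-to-noise ratio $\rIT$ below the spectral threshold. We determine what happens inside this jump. For every such $r$, and every $\alpha$ outside a discrete set, we prove that at $\rho=\rIT(1+t/\sqrt n)$ the optimal probability of clustering better than chance converges to an explicit Gaussian distribution function of $t$. When the optimal estimator succeeds, it reaches the full overlap of the informative phase. At the threshold itself the probability of success tends to $1/2$. We also prove that the replica formula holds with error $O(\sqrt n)$ for all parameters, and that this order is attained at $\rIT$.
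\end{abstract}

A mixture of Gaussians in high dimension can be clustered only if its centers are far enough apart. When the number of points is proportional to the dimension, the required separation is sharply defined. Lesieur, De Bacco, Banks, Krzakala, Moore and Zdeborov\'a \cite{source} computed it with the cavity method. They found that with many clusters the transition is of first order: the optimal accuracy jumps from chance level to a positive value.

The replica formula behind this prediction has since been proved. It gives the free energy up to $o(n)$, and this cannot decide between two phases whose free energies agree at order $n$. Three questions therefore remain. (i) How wide is the transition in dimension $n$? (ii) With what probability can one cluster inside it, and in particular at the threshold? (iii) Does the optimal accuracy pass through intermediate values?

We answer these questions rigorously, by finding the law of the log-likelihood ratio up to $o(\sqrt n)$ in the region where the two phases coexist. The proof does not assume the replica formula.

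\section{Model and setting}

We use the Gaussian mixture model (GMM) of \cite{source}. Fix $r\ge2$ and $\alpha>0$, and let $m=\lfloor\alpha n\rfloor$. The data matrix $X\in\R^{n\times m}$ has columns $\sqrt{\rho/n}\,\mu_{k_j}+U_j$. The centers $\mu_1,\dots,\mu_r$ and the noise vectors $U_j$ are standard Gaussian in $\R^n$, the labels $k_j$ are uniform in $\{1,\dots,r\}$, and all of these are independent.

Put $d=r-1$ and $\lambda=\rho/r$. Let $e_1,\dots,e_r\in\R^d$ be the vertices of a regular simplex, with $e_k\cdot e_l=r\delta_{kl}-1$. We may write $\mu_k=(v_0+Ve_k)/\sqrt r$, where $v_0\in\R^n$ and $V\in\R^{n\times d}$ are independent and standard Gaussian. If $S\in\R^{m\times d}$ has rows $s_j=e_{k_j}$, then
\begin{equation}\label{model}
X=X^\circ+\sqrt{\lambda/n}\;v_0\mathbf 1^\top,\qquad X^\circ=\sqrt{\lambda/n}\;VS^\top+U .
\end{equation}
For matrices, $\cdot$ and $|\cdot|$ are the Frobenius product and norm.

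An \emph{estimator} is a possibly randomized function $\tilde S$ of $X$ whose rows are vertices of the simplex. It may depend on the parameters and need not be efficient. Its overlap is
\[
\Ov(\tilde S)=\max_O\frac{\tilde SO\cdot S}{dm}\in[0,1],
\]
where $O$ ranges over the $r!$ symmetries of the simplex. If a fraction $c$ of the points is correctly assigned after the best relabeling, this equals $(c-1/r)/(1-1/r)$, as in \cite{source}.

The results are expressed through the problem of estimating a single label. Let $s$ be a uniform vertex, let $z$ be standard Gaussian in $\R^d$, and let $Q\succeq0$. We observe $\xi=Qs+Q^{1/2}z$ and set
\[
\Lambda_Q=\log\frac1r\sum_ke^{e_k\cdot\xi-e_k\cdot Qe_k/2},\qquad \psi(Q)=\E\Lambda_Q,\qquad \hat s=\E[s|\xi],\qquad \mathcal M(Q)=\E\,\hat s\hat s^\top .
\]
The law of $\hat s$ is denoted $\pi_Q$. For $Q=xI$ we write $\Lambda_x$ and $\psi(x)$. By symmetry $\mathcal M(xI)=\sm(x)I$ for a scalar $\sm(x)$, and $\psi'=d\,\sm/2$. Define
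\begin{equation}\label{phi}
\phi_{\lambda,h}(b)=\alpha\psi(h+\lambda b)+\frac d2\big[(1+h)b+\log(1-b)\big],\qquad \Phi(\lambda,h)=\max_{0\le b<1}\phi_{\lambda,h}(b),
\end{equation}
where $h\ge0$ will measure side information. Since $\phi'_{\lambda,h}(0)\ge0$, every maximizer is a critical point. It therefore solves the state evolution (SE) equations
\begin{equation}\label{SE}
a=\sm(h+\lambda b),\qquad b=\sv(h+\alpha\lambda a),\qquad\text{where }\ \sv(y)=\frac y{1+y}.
\end{equation}
For $h=0$ these are the equations of \cite{source}, where $a$, $b$ and $\sm(x)$ are called $b_s$, $b_v$ and $\mathcal M_r(r^2x)$. The information-theoretic threshold predicted there is
\[
\rIT=r\lambda_*,\qquad\lambda_*=\sup\{\lambda:\Phi(\lambda,0)=0\}.
\]

\section{Relation to previous works}

Banks et al.\ \cite{banks} bounded the threshold by moment methods. Miolane \cite{miolane}, extending \cite{LM}, proved the replica formula with a matrix order parameter. This locates the threshold and gives the optimal mean squared error for almost every $\rho$, but not at a jump. Reeves \cite{reeves} proved a general finite-rank formula for bounded signals, with error $O(n^{4/5})$ in the unnormalized mutual information. Even, Giraud and Verzelen \cite{EGV1,EGV2} treated a growing number of clusters and gave low-degree evidence for the hard phase.

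The closest finite-size result is due to El Alaoui, Krzakala and Jordan \cite{EKJ}. For the rank-one spiked Wigner model they found the constant-order correction to the replica formula, and the fluctuations of the likelihood ratio below the threshold. They require the limiting free energy to be twice differentiable, which excludes a first-order transition. Fluctuations at low signal strength in rectangular models are studied in \cite{EJ,CL}. We know of no earlier result on the probability of successful clustering at or near a first-order threshold. Gaussian scaling laws of this kind are known in coding theory \cite{AMRU,PPV}.

Several of our tools are borrowed. The upper bound follows the Aizenman--Sims--Starr scheme \cite{ASS}, as used for inference in \cite{LM,miolane,BKR}. Decorrelating a posterior by weak side information is a standard device, see \cite{montanari}, and its continuous-time form appears in \cite{reeves}. The lower bound is a Guerra interpolation, as in \cite{KXZ}. Interpolating the characteristic function is an idea of Guerra and Toninelli \cite{GT}. A reduction of matrix to scalar order parameters, for signals with i.i.d.\ entries, is in \cite{BKR}. Our use of convexity to exclude intermediate overlaps is in the spirit of \cite{CMX}. The main new steps are an upper bound that becomes $o(\sqrt n)$ as soon as the side information is much larger than $n^{-1/2}$ (Proposition~\ref{upper}), and a pathwise argument that then removes this side information (Section~\ref{window}).

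\section{Summary of Main Results}

We first record the shape of the potential at the threshold. The proof is in the appendix.

\begin{lemma}\label{shape}
Let $r>4+2\sqrt\alpha$. Then $0<\rIT<r/\sqrt\alpha$, and $\phi_{\lambda_*,0}$ is maximized both at $0$ and at some $b_*>0$. The positive maximizer is unique unless $\alpha$ lies in a set $\mathcal E_r$ that has no accumulation point in $(0,(r-4)^2/4)$. The constants
\begin{equation}\label{constants}
\kappa=\frac{d\,b_*^2}{2(1-b_*)},\qquad
\sigma^2=\alpha\Var\Lambda_{\lambda_*b_*}+\frac{d\,b_*^2(2b_*-1)}{2(1-b_*)^2}
\end{equation}
are strictly positive.
\end{lemma}

Let $G$ be a standard normal variable and $\mathcal N$ its distribution function. The overlap of the informative phase is
\[
\omega=\frac{r\,\E\big[\mathcal N(G+\sqrt{\rIT b_*})^{r-1}\big]-1}{r-1}>0 .
\]

\begin{theorem}\label{main}
Let $r>4+2\sqrt\alpha$ and $\alpha\notin\mathcal E_r$. Fix $t\in\R$, set $\rho=\rIT(1+t/\sqrt n)$, and let $n\to\infty$.
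\begin{itemize}
\item[(a)] For every sequence of estimators and every $\theta>0$,
\[
\limsup\PP(\Ov>\theta)\le\mathcal N(\kappa t/\sigma),\qquad \PP(\Ov>\omega+\theta)\to0 .
\]
\item[(b)] There is a sequence of estimators whose overlap converges in law to a variable that equals $\omega$ with probability $\mathcal N(\kappa t/\sigma)$, and $0$ otherwise.
\end{itemize}
\end{theorem}

Adding noise to the data lowers $\rho$, so letting $t\to\pm\infty$ recovers the threshold of \cite{source}. The theorem also answers our three questions.
\begin{itemize}
\item {\bf Width.} To succeed with probability $p\in(0,1)$ one needs
\[
\rho=\rIT\Big(1+\frac{\sigma}{\kappa}\,\frac{\mathcal N^{-1}(p)+o(1)}{\sqrt n}\Big),
\]
and this suffices. For large $r$ we show that $\sigma/\kappa\sim(2\alpha\log r)^{-1/2}$.
\item {\bf The threshold itself.} At $\rho=\rIT$ the optimal success probability tends to $1/2$, and the optimal mean overlap tends to $\omega/2$.
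\item {\bf No intermediate phase.} The mean overlap crosses the window smoothly, but on a single data set the optimal estimator has overlap close to $0$ or close to $\omega$.
\end{itemize}

The second result concerns the free energy. Let $Z_n$ be the likelihood ratio of the law of $X^\circ$ against pure noise, evaluated at $X^\circ$. The mutual information between $(V,S)$ and $X^\circ$ is $\lambda dm/2-\E\log Z_n$.

\begin{theorem}\label{free}
(a) For all $r\ge2$ and $\alpha,\lambda>0$ there is a constant $C$, locally bounded in $\lambda$, such that for $n\ge2$
\[
-Cn^{1/3}\log n\le\E\log Z_n-n\Phi(\lambda,0)\le C\sqrt n .
\]
(b) In the setting of Theorem~\ref{main}, $n^{-1/2}\log Z_n$ converges in law to $(\kappa t+\sigma G)_+$, and the means converge. In particular, at $\rIT$ the error in (a) is $(1+o(1))\,\sigma\sqrt{n/(2\pi)}$.
\end{theorem}

A point of $\mathcal E_r$ would be a triple point, where two different informative phases coexist with the uninformative one. The numerical picture in \cite{source} suggests that $\mathcal E_r$ is empty. We do not prove this.

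\section{State Evolution (SE) at finite size}

\subsection{Side information}

Consider a system with $n$ rows and $M=\alpha n+O(1)$ columns. Write $T=VS^\top$ and $\Theta=(V,S)$. We observe
\begin{equation}\label{obs}
Y=\gamma T+W(\gamma),\qquad Y_v=h_vV+W_v(h_v),\qquad Y_s=h_sS+W_s(h_s),
\end{equation}
where $W,W_v,W_s$ are independent standard matrix Brownian motions. For $\gamma=\lambda/n$ and $h_v=h_s=0$ this is equivalent to observing $X^\circ$. The endpoints \eqref{obs} are sufficient statistics for the observed paths, so larger parameters correspond to larger $\sigma$-fields. The quantities $n\gamma,h_v,h_s$ stay bounded. Constants $c,C>0$ depend only on these bounds, on $r$ and $\alpha$, and from Section~\ref{bethe} on, on a positive lower bound for $\lambda$.

Let $Z$ be the likelihood ratio of \eqref{obs} against pure noise, and let $F=\E\log Z$. Hats and $\Cov$ denote posterior means and covariances. Brackets $\langle\cdot\rangle$ average over independent posterior samples $\Theta^1,\Theta^2$. Given the observations, $\Theta$ is distributed as one more such sample (the Nishimori identity). The order parameters are the $d\times d$ matrices
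\[
A=\frac{\hat S^\top\hat S}M,\qquad B=\frac{\hat V^\top\hat V}n,\qquad R_s=\frac{S^\top S^1}M,\qquad R_v=\frac{V^\top V^1}n .
\]
We have $0\preceq A\preceq dI$. Each of $|V|^2$, $|V^1|^2$, $|\hat V|^2$ exceeds $Cn$ with probability at most $e^{-cn}$. Inside expectations we bound these factors by $Cn$ without comment, since the resulting errors are exponentially small.

We use three standard facts. In the first two, a function $\zeta$ of the hidden variables is observed as $h\zeta+W(h)$, possibly along with other channels, and all signals have finite moments \cite{GSV,VW,PPal}.
\begin{itemize}
\item[(G1)] As a process in $h$, $\log Z-\frac12\int|\hat\zeta|^2dh$ is a martingale with bracket $\int|\hat\zeta|^2dh$. In particular $\partial_hF=\frac12\E|\hat\zeta|^2$.
\item[(G2)] For any function $\Xi$ of the hidden variables, $\partial_h\E|\hat\Xi|^2=\E|\Cov(\Xi,\zeta)|^2$. With several channels, the Hessian of $F$ thus has entries $\frac12\E|\Cov(\zeta_i,\zeta_j)|^2$, and $F$ is jointly convex by the Schur product theorem.
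\item[(G3)] If $W\sim N(0,hI)$ and $g$ is a smooth vector field with $g,\nabla g\in L^2$, then $\E(W\cdot g-h\operatorname{div}g)^2\le h\,\E|g|^2+h^2\,\E|\nabla g|^2$ \cite[Sec.~1.3]{nualart}.
\end{itemize}

Our error terms are small only on average over the side information. The letter $\varepsilon$ denotes a deterministic function of the parameters, which may change from line to line, such that $\varepsilon\ge1/n$ and
\begin{equation}\label{avg}
\frac1\delta\int_\delta^{2\delta}\varepsilon(h_v+h,h_s+h)\,dh\le\frac C{n\delta}\qquad\text{for all }0<\delta\le1 .
\end{equation}
For example, with $\Xi=(V,S,T/\sqrt n)$,
\begin{equation}\label{cov}
\frac1{n\min(h_v,h_s)}+\frac1{n^2}\E|\Cov(\Xi,\Theta)|^2\le\varepsilon .
\end{equation}
Indeed, by (G2) the second term integrates to at most $\E|\Xi|^2/n^2\le C/n$.

\begin{lemma}\label{stab}
Append to the system one row, or at most two columns, and let $w$ denote the new hidden variables. Let $\hat\Theta^+$ be the posterior mean of the old $\Theta$ given $w$ and all observations. Then
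\[
\E\big[(1+|w|^2)\,|\hat\Theta^+-\hat\Theta|^2\big]\le n\varepsilon .
\]
The bound $\E|\hat\Theta^+-\hat\Theta|^2\le n\varepsilon$ also holds when $w$ is not revealed.
\end{lemma}

\begin{proof}
Given $w$, the new data amount to observing $\zeta=\sqrt\gamma\,Sw$ (for a row) or $\zeta=\sqrt\gamma\,Vw$ (for columns) in standard Gaussian noise. This raises $F$ by an amount between $0$ and $\frac12\E[|\zeta|^2\,|\,w]\le C|w|^2$. By (G1), the derivative of this amount under a common shift of $h_v$ and $h_s$ is $\frac12\E[|\hat\Theta^+-\hat\Theta|^2\,|\,w]$. Integrating gives the first claim. The second follows from Jensen's inequality.
\end{proof}

\subsection{The SE equations for the random order parameters}

Near the threshold $A$ and $B$ do not concentrate. They nevertheless satisfy the SE equations sample by sample.

\begin{lemma}\label{sev}
Let $H=h_vI+\gamma MA$ and $D=H-B(I+H)$. Then
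\begin{gather}
\E|\hat T-\hat V\hat S^\top|^2\le n^2\varepsilon,\qquad \E\big\langle|R_v-B|^2+|R_s-A|^2\big\rangle\le\varepsilon,\label{conc}\\
\big|\,\E|\hat T|^2-nM\,\E[A\cdot B]\,\big|\le n^2\varepsilon,\qquad \E|D|^2\le\varepsilon .\label{defect}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from $|\hat T-\hat V\hat S^\top|^2\le d\,|\Cov(V,S)|^2$ and \eqref{cov}.

Let $V_k$ be the $k$th column of $V$. Apply (G3) to the $k$th column of $W_v=Y_v-h_vV$ and to the field $\hat V_l$, whose Jacobian is $\Cov(V_l,V_k)$. It shows that $V_k\cdot\hat V_l$ is within squared $L^2$ distance $n/h_v+\E|\Cov(V,V)|^2$ of a function of the observations. Its conditional mean $\hat V_k\cdot\hat V_l$ is at least as close. Hence
\begin{equation}\label{cross}
\E|(V-\hat V)^\top\hat V|^2\le n^2\varepsilon,\qquad\text{and likewise}\qquad\E|(S-\hat S)^\top\hat S|^2\le n^2\varepsilon .
\end{equation}
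Now write
\[
n(R_v-B)=(V-\hat V)^\top(V^1-\hat V)+(V-\hat V)^\top\hat V+\hat V^\top(V^1-\hat V).
\]
The first term has second moment at most $C\,\E|\Cov(V,V)|^2$, and \eqref{cross} bounds the other two. The same argument applies to $S$, which proves \eqref{conc}.

Next, $\E|\hat T|^2=nM\,\E\langle R_s\cdot R_v\rangle$. Given the observations, $R_s$ and $R_v$ have means $A$ and $B$. So $\E\langle R_s\cdot R_v\rangle-\E[A\cdot B]=\E\langle(R_s-A)\cdot(R_v-B)\rangle$, which gives the first part of \eqref{defect}.

Finally, the gradient in $V$ of the log posterior density has posterior mean zero:
\[
Y\hat S+Y_v=(1+h_v)\hat V+\gamma\langle T^1S^1\rangle .
\]
Apply (G3) to $W$ and the fields $V_k\hat S_l^\top$, using $\partial\hat S/\partial W=\Cov(S,T)$. It gives
\[
\E\big|V^\top W\hat S-\gamma V^\top(\langle T^1S^1\rangle-\hat T\hat S)\big|^2\le\gamma\,\E|V|^2|\hat S|^2+\gamma^2\,\E|V|^2|\Cov(S,T)|^2\le n^2\varepsilon .
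\]
Multiply the previous identity by $V^\top/n$ and substitute $Y=\gamma VS^\top+W$. The terms in $\langle T^1S^1\rangle$ cancel. Up to an error with second moment at most $\varepsilon$, we obtain
\[
\gamma\frac{V^\top V}n\,S^\top\hat S+\frac{V^\top Y_v}n=(1+h_v)\frac{V^\top\hat V}n+\frac\gamma n\,V^\top\hat T\hat S .
\]
The matrices $V^\top V/n-I$ and $V^\top Y_v/n-h_vI$ have second moments $O(1/n)$. By \eqref{conc} and \eqref{cross}, the left side is $H$ and the right side is $B(I+H)$, to the same accuracy.
\end{proof}

For the Gaussian prior the analogue of $\psi$ is $\psi_v(H)=\frac12\Tr[H-\log(I+H)]$.

\begin{lemma}\label{cavity}
Let $Q=h_sI+\gamma nB$. For a suitable $\varepsilon$ the following hold.
\begin{itemize}
\item[(a)] A new column raises $F$ by at most $\E\psi(Q)+\varepsilon$. A new row raises it by at most $\E\psi_v(H)+\varepsilon$.
\item[(b)] Along any sequence of parameters with $\varepsilon\to0$, and for every continuous $g$, we have $\frac1M\sum_jg(\hat s_j)-\int g\,d\pi_Q\to0$ in probability.
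\end{itemize}
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{stab}, and call the new observations $o$. Let $\mathsf P$ be the law of $(w,o)$ given the old observations. Let $\bar{\mathsf P}$ be the law obtained when $\Theta$ is replaced by $\hat\Theta$ in generating $o$. By (G1) and (G2), any signal $\zeta'$ in standard Gaussian noise $z$ satisfies
\[
{\rm KL}\big({\rm law}(\zeta'+z)\,\big\|\,{\rm law}(z)\big)\le\tfrac12\E\big|\E[\zeta'|\zeta'+z]\big|^2 .
\]
Apply this to $\zeta'=\zeta-\hat\zeta$, conditionally on $w$ and on the old observations. Lemma~\ref{stab} then yields
\begin{equation}\label{KL}
\E\,{\rm KL}(\mathsf P\|\bar{\mathsf P})\le\tfrac\gamma2\,\E\big[|w|^2|\hat\Theta^+-\hat\Theta|^2\big]\le\varepsilon .
\end{equation}

(a) The increase of $F$ is the mean log-likelihood ratio of the marginal $\mathsf P_o$ against pure noise. This is $\E\,{\rm KL}(\mathsf P_o\|\bar{\mathsf P}_o)\le\varepsilon$ plus the mean, under $\mathsf P$, of the log-likelihood ratio of $\bar{\mathsf P}_o$. For a column, the latter ratio is the function $\Lambda_Q$ evaluated at
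\[
\xi=Qw+Q^{1/2}z+\gamma\hat V^\top(V-\hat V)w .
\]
Given $w$, $z$ and the old observations, the last term has mean zero. By \eqref{cross} its second moment is at most $\varepsilon$. The Hessian of $\Lambda_Q$ in $\xi$ is bounded, so dropping this term changes the mean by at most $\varepsilon$. A row is treated in the same way, the Hessian being $(I+H)^{-1}\preceq I$.

(b) View the last two columns as appended to a smaller system, with matrix $Q^-$. Under $\bar{\mathsf P}$ their posterior means are independent with law $\pi_{Q^-}$. By \eqref{KL} and Pinsker's inequality, the mean total variation distance between $\mathsf P$ and $\bar{\mathsf P}$ tends to $0$. The labels take finitely many values, so the posterior means under the two laws differ by $o(1)$ in $L^1$. Also $Q-Q^-\to0$ in probability, by Lemma~\ref{stab}. Therefore
\[
\E\prod_{j=M-1}^M\Big(g(\hat s_j)-\int g\,d\pi_Q\Big)\to0 .
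\]
Since the columns are exchangeable, the convergence in (b) holds in $L^2$.
\end{proof}

\section{The Bethe free energy at finite size}\label{bethe}

Let $F_n(\lambda,h)$ be the value of $F$ for $M=m$, $\gamma=\lambda/n$ and $h_v=h_s=h$. Put $\Delta_n(h)=F_n(\lambda,h)-n\Phi(\lambda,h)$. The Bethe free energy with matrix arguments is
\[
\Psi(A,B)=\alpha\psi(hI+\lambda B)+\psi_v(hI+\alpha\lambda A)-\frac{\alpha\lambda}2A\cdot B .
\]

\subsection{Upper bound}

The next lemma justifies the restriction to scalar order parameters.

\begin{lemma}\label{scalar}
Let $0\preceq A\preceq dI$ and $B\succeq0$. Put $H=hI+\alpha\lambda A$ and $D=H-B(I+H)$. Then $\Psi(A,B)\le\Phi(\lambda,h)+C|D|^2$.
\end{lemma}

\begin{proof}
Let $Q\succeq0$ have eigenvalues $x_i$, and let $Q_x$ be obtained by replacing them with $\min(x_i,x)$. Since $Q_x\preceq xI$, we have $\mathcal M(Q_x)\preceq\sm(x)I$. By (G1), $\frac{d}{dx}\psi(Q_x)\le\frac12\sm(x)\,\#\{i:x_i>x\}$. Integrating in $x$,
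\begin{equation}\label{sym}
\psi(Q)\le\frac1d\sum_i\psi(x_i).
\end{equation}
We have $I-B=(I+D)(I+H)^{-1}$. If $|D|\le c$, this symmetric matrix is positive definite, and
\[
\Psi(A,B)=\alpha\psi(hI+\lambda B)+\tfrac12\Tr\big[(1+h)B+\log(I-B)\big]+\tfrac12\big[\Tr D-\log\det(I+D)\big].
\]
By \eqref{sym}, the first two terms are at most the average of $\phi_{\lambda,h}$ over the eigenvalues of $B$. The last term is $O(|D|^2)$. If $|D|>c$, then $\Psi(A,B)\le C(1+|B|)\le C|D|^2$, while $\Phi\ge0$.
\end{proof}

\begin{proposition}\label{upper}
For $h\in[0,2]$ we have $\Delta_n(h)\le C\sqrt n$. For $K\ge2$ and $n$ large,
\begin{equation}\label{logK}
\frac1K\int_K^{2K}\Delta_n(u/\sqrt n)\,du\le C\sqrt n\,\frac{\log K}K .
\end{equation}
\end{proposition}

\begin{proof}
Extend $F$ to a real number of columns by linear interpolation. A column changes $F$ by $O(1)$, so we may use $\alpha n$ columns in place of $m$. We pass from $n$ to $n+1$ in three steps: lower $\gamma$ to $\gamma'=\lambda/(n+1)$, add $\alpha$ columns, and add a row. Let $A,B,\hat T$ refer to the system with $n$ rows, $M=\lceil\alpha(n+1)\rceil$ columns and parameter $\gamma'$.

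The gain from a new row or column is the mean KL divergence between its predictive law and pure noise. By convexity and data processing, it is nondecreasing in the number of columns already present. So Lemma~\ref{cavity}(a) bounds the gain of the last two steps by $\E[\alpha\psi(hI+\gamma'nB)+\psi_v(hI+\gamma'MA)]+\varepsilon$.

By (G1) and (G2), the first step loses at least $\frac\lambda{2n(n+1)}\E|\hat T_-|^2$, where the minus sign marks the system with $m$ columns and parameter $\gamma'$. Let $\hat T_{[m]}$ consist of the first $m$ columns of $\hat T$. Since $\hat T_-$ is its conditional mean given the smaller system,
\[
\E|\hat T|^2-\E|\hat T_-|^2\le Cn+\E|\hat T_{[m]}-\hat V_-\hat S_-^\top|^2\le n^2\varepsilon ,
\]
by \eqref{conc} and Lemma~\ref{stab}. We have $\gamma'n=\lambda+O(1/n)$ and $\gamma'M=\alpha\lambda+O(1/n)$. Hence \eqref{defect} and Lemma~\ref{scalar} give
\[
F_{n+1}-F_n\le\E\Psi(A,B)+\varepsilon\le\Phi(\lambda,h)+\varepsilon .
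\]
Sum over the sizes from $n'$ to $n-1$ and use \eqref{avg}:
\begin{equation}\label{tele}
\frac1\delta\int_\delta^{2\delta}(\Delta_n-\Delta_{n'})(h+h')\,dh'\le\frac C\delta\log\frac n{n'} .
\end{equation}
The function $\Delta_n$ is $Cn$-Lipschitz. Taking $n'=\lceil n/2\rceil$ and $\delta=n^{-1/2}$ gives $\Delta_n(h)\le\Delta_{n'}(h)+C\sqrt n$, and the first claim follows by iteration. Now take $h=0$, $\delta=K/\sqrt n$ and $n'=\lceil n/K^2\rceil$ in \eqref{tele}, and apply the first claim at size $n'$. This gives \eqref{logK}.
\end{proof}

\subsection{Lower bound and fluctuations}

\begin{proposition}\label{lower}
For $h\in[0,2]$ we have $\Delta_n(h)\ge-Cn^{1/3}\log n$. Suppose moreover that $b$ maximizes $\phi_{\lambda,h}$ and that $(\lambda,h,b)\to(\lambda_*,0,b_*)$ as $n\to\infty$. Then, locally uniformly in $\theta\in\R$,
\begin{equation}\label{clt}
\Big|\E\exp\Big(i\theta\,\frac{\log Z-n\Phi(\lambda,h)}{\sqrt n}\Big)-e^{-\sigma^2\theta^2/2}\Big|\le C_\theta\frac{|\Delta_n(h)|}{\sqrt n}+o(1).
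\end{equation}
\end{proposition}

\begin{proof}
Let $b$ be a maximizer and define $a$ by \eqref{SE}. Put $\beta=\lambda m/n$. For $\eta\in[n^{-1/3},2n^{-1/3}]$ let $a'=a+\eta/\beta$ and $b'=b+\eta/\lambda$. We interpolate along
\[
\gamma=\tau\lambda/n,\qquad h_v=h+(1-\tau)\beta a',\qquad h_s=h+(1-\tau)\lambda b',\qquad0\le\tau\le1 .
\]
Let $\Gamma=(R_s-a'I)\cdot(R_v-b'I)$. Let $\Gamma'$ be the same expression for the pair $(\Theta^1,\Theta^2)$; it has the same law as $\Gamma$. Gaussian integration by parts gives, for $g$ with bounded first and second derivatives,
\begin{equation}\label{interp}
\frac d{d\tau}\E g(\log Z)=\lambda m\,\E\Big[g'(\log Z)\big\langle\Gamma-\tfrac12\Gamma'-\tfrac12da'b'\big\rangle+\tfrac12g''(\log Z)\big\langle\Gamma'-da'b'\big\rangle\Big].
\end{equation}

\emph{The negative part of $\Gamma$ is small.} Put $y=h+\beta a'$ and $A_0=A-a'I$. In Lemma~\ref{sev} we now have $H=yI+\tau\beta A_0$ and $B=\sv(H)-D(I+H)^{-1}$. Also $b'=\sv(y)+O(\eta)$, and
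\[
\sv(H)-\sv(y)I=\frac{\tau\beta}{1+y}(I+H)^{-1}A_0 .
\]
Thus $R_s-a'I=A_0+E_1$ and $R_v-b'I=\frac{\tau\beta}{1+y}(I+H)^{-1}A_0+E_2$, where $\mathsf e=|E_1|+|E_2|$ satisfies $\E\langle\mathsf e^2\rangle\le C\min(1,\varepsilon+\eta^2)$. It follows that
\[
\Gamma\ge c\tau|A_0|^2-C|A_0|\,\mathsf e-\mathsf e^2 .
\]
As $A_0$ is bounded, the negative part obeys $\Gamma_-\le Cn^{-2/3}+C\mathsf e^2/(\tau+n^{-2/3})$. The parameter $\eta$ shifts both fields by $(1-\tau)\eta$. By \eqref{avg}, the average of $\E\langle\mathsf e^2\rangle$ over $\eta$ is therefore at most $C\min(1,n^{-2/3}/(1-\tau))$. So we can fix $\eta$ such that
\begin{equation}\label{neg}
\int_0^1\E\langle\Gamma_-\rangle\,d\tau\le Cn^{-2/3}\log n .
\end{equation}

\emph{The mean.} At $\tau=0$ the free energy is $F_0=m\psi(h+\lambda b')+n\psi_v(yI)$. Put $L_\tau=F_0-\tau\lambda mda'b'/2$. By \eqref{SE}, $(a,b)$ is a critical point of $(a,b)\mapsto\Psi(aI,bI)$, with value $\Phi(\lambda,h)$. Hence $L_1=n\Phi(\lambda,h)+O(n^{1/3})$. Taking $g(x)=x$ in \eqref{interp} gives
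\[
\Delta_n(h)=\frac{\lambda m}2\int_0^1\E\langle\Gamma\rangle\,d\tau+O(n^{1/3}).
\]
With \eqref{neg}, this proves the lower bound. Since $|\Gamma|=\Gamma+2\Gamma_-$, it also shows that
\begin{equation}\label{absG}
\sqrt n\int_0^1\E\langle|\Gamma|\rangle\,d\tau\le C\frac{|\Delta_n(h)|}{\sqrt n}+o(1).
\end{equation}

\emph{The fluctuations.} Let $\chi(\tau)=\E\exp(i\theta(\log Z-L_\tau)/\sqrt n)$. By \eqref{interp},
\[
\big|\chi'-\tfrac12\theta^2d\beta a'b'\,\chi\big|\le C_\theta\sqrt n\,\E\langle|\Gamma|\rangle .
\]
At $\tau=0$, $\log Z$ is a sum of independent terms: $m$ copies of $\Lambda_{h+\lambda b'}$ and $nd$ copies of $\frac12(yG^2-\log(1+y))$. Both $y$ and $\beta a'$ tend to $y_*=b_*/(1-b_*)$. By the central limit theorem,
\[
\chi(0)\to\exp\Big(-\frac{\theta^2}2\Big[\alpha\Var\Lambda_{\lambda_*b_*}+\frac{dy_*^2}2\Big]\Big).
\]
Integrate the differential inequality and use \eqref{absG}. This gives \eqref{clt}, because $\alpha\Var\Lambda_{\lambda_*b_*}+dy_*^2/2-dy_*b_*=\sigma^2$.
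\end{proof}

Propositions~\ref{upper} and~\ref{lower} at $h=0$ prove Theorem~\ref{free}(a).

\section{Analysis for Mixture of Gaussians}

\subsection{Analysis of the critical window}\label{window}

Assume the hypotheses of Theorem~\ref{main}. We index the systems \eqref{obs} by $(t,u)\in\R\times[0,\infty)$, with
\[
M=m,\qquad\gamma=\frac{\lambda_*}n\Big(1+\frac t{\sqrt n}\Big),\qquad h_v=h_s=\frac u{\sqrt n}.
\]
All of them use the same signal and the same Brownian motions. Put $\ell(t,u)=n^{-1/2}\log Z$ and $f_n=\E\ell$. By (G2), $f_n$ is convex.

Let $a_*=\sm(\lambda_*b_*)$ and $\nu=\frac d2(\alpha a_*+b_*)$, and note that $\kappa=\frac d2\alpha\lambda_*a_*b_*$. At $(\lambda_*,0)$, the pair $(\lambda\partial_\lambda\phi,\partial_h\phi)$ equals $(0,0)$ at $b=0$ and $(\kappa,\nu)$ at $b=b_*$. These are the only maximizers. So $\sqrt n\,\Phi(n\gamma,u/\sqrt n)\to(\kappa t+\nu u)_+$ locally uniformly, and where this limit is positive the maximizers tend to $b_*$. The last two propositions give, locally uniformly,
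\begin{equation}\label{sandwich}
-o(1)\le f_n(t,u)-(\kappa t+\nu u)_+\le C+o(1).
\end{equation}
After averaging over $u\in[K,2K]$, the constant $C$ improves to $C\log K/K$. It does not depend on $t$ or $K$.

Call $u$ \emph{generic} if it is uniform on a fixed interval $[\delta,2\delta]$ with $\delta>0$, independent of everything else, and known to the observer. Then $\E\varepsilon\to0$ by \eqref{avg}. Probabilities and the symbol $o_P$ include the randomness of $u$. For generic $u$, Lemma~\ref{sev} gives $B=\sv(\alpha\lambda_*A)+o_P(1)$. Define
\[
p(x)=\frac{x\,\sv(\alpha\lambda_*x)}{a_*b_*},\qquad q(x)=\frac{\alpha x+\sv(\alpha\lambda_*x)}{\alpha a_*+b_*},
\]
and let $\bar p,\bar q$ be their averages over the eigenvalues of $A$. Then
\begin{equation}\label{grad}
\frac{\lambda_*}{2n^2}|\hat T|^2=\kappa\bar p+o_P(1),\qquad\frac1{2n}|\hat\Theta|^2=\nu\bar q+o_P(1).
\end{equation}
These variables are bounded in $L^2$, so the errors also vanish in $L^1$. By (G1), the left sides have means $\partial_tf_n$ and $\partial_uf_n$. On $[0,d]$ both $p$ and $q$ are increasing, $p$ is strongly convex and $q$ is concave. Both equal $0$ at $0$ and $1$ at $a_*$.

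The order parameter is monotone along the coupling. If $t\le t'$ and $u\le u'$, with $u$ generic, then
\begin{equation}\label{mono}
A(t,u)\preceq A(t',u')+o_P(1).
\end{equation}
To see this, let $\hat S$ and $\hat S'$ be the two posterior means. The matrix $\hat S^\top(\hat S'-\hat S)$ is a conditional mean of $\hat S^\top(S-\hat S)$, so it is $o_P(n)$ by \eqref{cross}. Hence $A(t',u')-A(t,u)=(\hat S'-\hat S)^\top(\hat S'-\hat S)/m+o_P(1)$.

Let $J=J(t,u)$ be the indicator of the event $\Tr A>da_*/2$.

\begin{lemma}\label{two}
For every $t$ and generic $u$, we have $A=a_*JI+o_P(1)$ and $B=b_*JI+o_P(1)$.
\end{lemma}

\begin{proof}
\emph{No eigenvalue exceeds $a_*$.} Let $u'$ be generic on $[K,2K]$, with $K$ large. By \eqref{sandwich}, the convex function $f_n$ is within $C$ of a linear function on a ball of radius $cK$ about $(t,u')$. Its gradient at $(t,u')$ is therefore $(\kappa,\nu)+O(1/K)$. By \eqref{grad}, $\E\bar p$ and $\E\bar q$ are $1+O(1/K)+o(1)$ there. On $[0,d]$,
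\[
\frac{p(x)-1}{p'(a_*)}-\frac{q(x)-1}{q'(a_*)}\ge c\,(x-a_*)^2 .
\]
Thus $\limsup\E|A(t,u')-a_*I|^2\le C/K$. Use \eqref{mono} and let $K\to\infty$, to get $A(t,u)\preceq a_*I+o_P(1)$.

\emph{No eigenvalue is intermediate.} For every fixed $L>0$, \eqref{sandwich} gives $f_n(t-\nu L,u+\kappa L)\le f_n(t,u)+C+o(1)$. By convexity, $\kappa\partial_uf_n-\nu\partial_tf_n\le C/L+o(1)$. Hence $\limsup\E(\bar q-\bar p)\le0$. The function $q-p$ is positive on $(0,a_*)$ and vanishes at the endpoints. So every eigenvalue of $A$ is within $o_P(1)$ of $\{0,a_*\}$. In other words, $(A,B)=(a_*P,b_*P)+o_P(1)$ for a random orthogonal projection $P$.

\emph{The projection is trivial.} Lemma~\ref{cavity}(b) gives $A=\mathcal M(\lambda_*B)+o_P(1)$. Put $x_*=\lambda_*b_*$. By compactness it suffices to show that $\mathcal M(x_*P)=a_*P$ forces $P\in\{0,I\}$.

Let $\xi$ be the output of the single-label channel with $Q=x_*I$. Then $P\xi$ is the output for $Q=x_*P$. The equation implies $\E|P\,\E[s|P\xi]|^2=a_*\Tr P=\E|P\,\E[s|\xi]|^2$. So the smooth function $P\,\E[s|\xi]$ depends only on $P\xi$. Differentiating, $P\Cov(s|\xi)(I-P)=0$ for every $\xi$. Sending $\xi$ to infinity along $e_k+e_l$ gives
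\[
P(e_k-e_l)(e_k-e_l)^\top(I-P)=0 .
\]
Each edge of the simplex thus lies in the range or in the kernel of $P$. Adjacent edges are not orthogonal, so all edges lie in the same one of these spaces. Since the edges span $\R^d$, $P\in\{0,I\}$.
\end{proof}

\begin{lemma}\label{law}
For every $t$ and generic $u$, we have $(1-J)\ell=o_P(1)$. Moreover $(\ell,J)$ converges in law to $(\mathcal G_+,\mathbf 1\{\mathcal G>0\})$, where $\mathcal G=\kappa t+\nu u+\sigma G$ and $G$ is independent of $u$.
\end{lemma}

\begin{proof}
Let $u'$ be generic on $[K,2K]$ and independent of $u$. Put $t'=-2\nu K/\kappa$. Take $K$ so large that $u'>u$, $t'<t$ and $\kappa t+\nu K>0$. Over a bounded range of $t$ or $u$, the martingale in (G1) has variance $O(\sqrt n)$, so it contributes $o_P(1)$ to $\ell$. By \eqref{grad} and Lemma~\ref{two},
\begin{align}
\ell(t,u')-\ell(t,u)&=\nu\int_u^{u'}J(t,x)\,dx+o_P(1),\label{pathu}\\
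\ell(t,u)-\ell(t',u)&=\kappa\int_{t'}^tJ(x,u)\,dx+o_P(1).\label{patht}
\end{align}
By \eqref{mono}, Lemma~\ref{two} and Fubini's theorem, the first integral is $u'-u+o_P(1)$ on the event $J(t,u)=1$. The second is $o_P(1)$ on the event $J(t,u)=0$.

Since $\E[1/Z]\le1$, the negative part of $\ell$ always has mean at most $n^{-1/2}$. Also $f_n(t',\cdot)$ is nondecreasing, and its average over $[K,2K]$ is at most $C\log K/K+o(1)$. Hence $\limsup\E|\ell(t',u)|\le C\log K/K$. As $K$ is arbitrary, \eqref{patht} proves that $(1-J)\ell=o_P(1)$.

Now let $\mathcal G_n=\ell(t,u')-\nu(u'-u)$. By \eqref{pathu},
\[
\mathcal G_n=\ell(t,u)+o_P(1)\ge-o_P(1)\quad\text{if }J=1,\qquad
\mathcal G_n\le\ell(t,u)+o_P(1)=o_P(1)\quad\text{if }J=0 .
\]
It follows that $\ell(t,u)=(\mathcal G_n)_++o_P(1)$, and that for every $\theta>0$
\[
\PP\big(J\ne\mathbf 1\{\mathcal G_n>0\}\big)\le\PP(|\mathcal G_n|\le\theta)+o(1).
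\]
The variable $\mathcal G_n-\kappa t-\nu u=\ell(t,u')-\kappa t-\nu u'$ is independent of $u$. By \eqref{clt} and \eqref{logK}, its characteristic function is within $C_\theta\log K/K+o(1)$ of that of $\sigma G$. If $K\to\infty$ slowly enough with $n$, then $\mathcal G_n$ converges in law to $\mathcal G$. This limit has no atom, because $\sigma>0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}(b)]
By (G1), $\E|\ell(t,u)-\ell(t,0)|\le Cu+o(1)$. Letting $\delta\to0$ in Lemma~\ref{law} gives the convergence in law. Next take expectations in \eqref{patht}, and let $n\to\infty$, then $K\to\infty$, then $\delta\to0$. We obtain
\begin{equation}\label{mean}
f_n(t,0)\to\kappa\int_{-\infty}^t\mathcal N(\kappa x/\sigma)\,dx=\E(\kappa t+\sigma G)_+ ,
\end{equation}
which is the convergence of the means.
\end{proof}

\subsection{The optimal overlap}

We now prove Theorem~\ref{main}. Fix $t$, and let $u$ be uniform on $[\delta_n,2\delta_n]$. Let $\delta_n\to0$ so slowly that $\E\varepsilon\to0$ and Lemmas~\ref{two} and~\ref{law} remain valid. Then
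\begin{equation}\label{J}
\PP(J=1)\to\mathcal N(\kappa t/\sigma),\qquad(1-J)\,\ell(t,0)=o_P(1).
\end{equation}
By Lemma~\ref{cavity}(b), the empirical law of the rows of $\hat S$ approaches $\pi=\pi_{x_*I}$ when $J=1$, and the point mass at $0$ when $J=0$. In the single-label channel, $e_k\cdot\hat s=r\,\PP(s=e_k|\xi)-1$. The most likely label is correct with probability $\E[\mathcal N(G+\sqrt{rx_*})^{r-1}]$. Hence
\begin{equation}\label{map}
\frac1{dm}\sum_j\max_ke_k\cdot\hat s_j=\omega J+o_P(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By \eqref{model}, an estimator is a function of $X^\circ$ and of independent randomness. It is thus conditionally independent of $S$ given $u$ and the observations at $(t,u)$. For each symmetry $O$, \eqref{cov} gives
\[
\E\big(\tilde SO\cdot(S-\hat S)\big)^2\le dm\,\E|\Cov(S,S)|=o(n^2).
\]
Therefore
\begin{equation}\label{ovhat}
\Ov(\tilde S)=\max_O\frac{\tilde SO\cdot\hat S}{dm}+o_P(1).
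\end{equation}
By \eqref{map} this is at most $\omega J+o_P(1)$. Now apply \eqref{J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
\emph{An estimator based on $X^\circ$.} Draw $u$, and draw $(V',S')$ from the posterior given $X^\circ$. Generate side information of strength $u/\sqrt n$ from $(V',S')$. Compute the posterior means $\hat V',\hat S'$ and the indicator $J'$ as if this side information were genuine. Let the $j$th row of $\tilde S$ be a vertex $e_k$ maximizing $e_k\cdot\hat s'_j$. By construction, $(X^\circ,\hat V',\hat S')$ has the same law as $(X^\circ,\hat V,\hat S)$.

We show that $\hat S'$ is close to a relabeling of $\hat S$. Since $u\to0$, the convex functions $f_n(\cdot,u)$ and $f_n(\cdot,0)$ have the same differentiable limit \eqref{mean}. Their derivatives then have the same limit, so
\[
\E|\hat T(t,u)-\hat T(t,0)|^2=\frac{2n^2}{\lambda_*}\,\E\big[\partial_tf_n(t,u)-\partial_tf_n(t,0)\big]=o(n^2).
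\]
The matrix $\hat T(t,0)$ depends only on $X^\circ$. With \eqref{conc} we get $|\hat V\hat S^\top-\hat V'\hat S'^\top|=o_P(n)$. Comparing norms shows that $\PP(J\ne J')\to0$. On the event $J=1$, transpose and multiply by $\hat V'/n$ to obtain
\[
|\hat S'-\hat SO_n|=o_P(\sqrt n),\qquad O_n=\hat V^\top\hat V'/(nb_*).
\]
The matrices $O_n$ are tight, and the rows of both $\hat S$ and $\hat S'$ have empirical law close to $\pi$. So $O_n$ is within $o_P(1)$ of the set of linear maps that preserve $\pi$. The support of $\pi$ is the whole simplex, so each such map permutes its vertices.

Apply \eqref{map} to $\hat S'$ and use \eqref{ovhat}. It follows that $\Ov(\tilde S)=\omega+o_P(1)$ on $J=1$. Write $\ell(X^\circ)$ for $\ell(t,0)$, viewed as a function of the data. By \eqref{J}, for every $\theta>0$,
\begin{equation}\label{good}
\PP\big(\ell(X^\circ)>\theta,\ \Ov(\tilde S)<\omega-\theta\big)\to0 .
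\end{equation}

\emph{An estimator based on $X$.} Let $\Pi=\mathbf 1\mathbf 1^\top/m$. Apply the estimator above to $\tilde X=X(I-\Pi)+U'\Pi$, where $U'$ is fresh standard Gaussian noise. Jointly with $(V,S)$, the matrix $\tilde X$ has the law of $X^\circ-T_0$, where
\[
T_0=\sqrt{\lambda/n}\;T\Pi,\qquad\E|T_0|^2=\lambda d .
\]
The KL divergence of the law of $(V,S,\tilde X)$ from that of $(V,S,X^\circ)$ is thus $\lambda d/2$, which is bounded. Events of vanishing probability under the second law therefore have vanishing probability under the first. So \eqref{good} also holds for $\tilde X$.

The function $\log Z_n$ is convex in the data, with gradient $\sqrt{\lambda/n}\,\hat T(t,0)$ at $X^\circ$. Hence
\[
\sqrt n\,\ell(X^\circ-T_0)\ge\sqrt n\,\ell(X^\circ)-\E[T_0|X^\circ]\cdot T_0 ,
\]
and the last term has $L^1$ norm at most $\lambda d$. Theorem~\ref{free}(b) now gives
\[
\liminf\PP(\Ov\ge\omega-\theta)\ge\liminf\PP\big(\ell(\tilde X)>\theta\big)\ge\mathcal N\big((\kappa t-\theta)/\sigma\big).
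\]
Let $\theta\to0$ and combine this with part (a).
\end{proof}

\subsection{Large number of clusters}

We evaluate the constants \eqref{constants} for fixed $\alpha$ as $r\to\infty$. With $L=rx$ and independent standard normal $z_k$,
\[
\psi(x)=\E\log\frac1r\sum_ke^{L\delta_{k1}+\sqrt Lz_k}-\frac{(r+1)L}{2r}.
\]
Keeping only the first term gives a lower bound. Jensen's inequality gives two upper bounds, when applied to $\Lambda_x$ itself or only to $z_2,\dots,z_r$:
\[
\frac{dL}{2r}-\log r\le\psi(x)\le\min\Big\{\frac{L^2e^L}r,\ \Big(\frac L2-\log r\Big)_++\sqrt L+1\Big\}.
\]
Use the first upper bound for $L\le\frac12\log r$ and the second otherwise. Then $\sup_L\psi/L^2\sim1/(16\log r)$, and this value is approached only for $L\sim4\log r$.

In \eqref{phi} with $h=0$ we have $L=\rho b$. Also $-b-\log(1-b)\ge b^2/2$, with asymptotic equality as $b\to0$. Testing $L=4\log r$ gives $\rIT^2\le(4+o(1))\,r\log r/\alpha$. On the other hand, $\phi_{\lambda_*,0}(b_*)=0$ gives $\psi/L^2\ge d/(4\alpha\rIT^2)$ at $L=\rIT b_*$. Together these force
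\[
\rIT\sim2\sqrt{r\log r/\alpha},\qquad\rIT b_*\sim4\log r ,
\]
in agreement with \cite{source}. Hence $db_*^2\sim4\alpha\log r$, and $a_*\to1$ by \eqref{SE}.

Given $s$, the gradient of $\Lambda_{x_*}$ in $z$ is $\sqrt{x_*}\,\hat s$. Projection on linear functions of $z$ and the Poincar\'e inequality give $dx_*a_*^2\le\Var\Lambda_{x_*}\le dx_*a_*$. So $\Var\Lambda_{x_*}\sim4\log r$, and
\[
\kappa\sim2\alpha\log r,\qquad\sigma^2\sim2\alpha\log r,\qquad\frac\sigma\kappa\sim\frac1{\sqrt{2\alpha\log r}} .
\]
When $n\to\infty$ first and $r$ is large, the relative width of the window is thus about $1/\sqrt{2m\log r}$.

\section{Conclusion}

Near the information-theoretic threshold, the free energy of the informative phase exceeds that of the uninformative one by $\sqrt n\,(\kappa t+\sigma G)$. The Gaussian variable is determined by the data set, and clustering is possible when this difference is positive. This gives the width of the transition, its profile and the optimal overlap inside it.

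Two questions are left open. One is to show that $\mathcal E_r$ is empty, which is a statement about the scalar function $\sm$. The other is to find the critical window for $r\le4+2\sqrt\alpha$, where only Theorem~\ref{free}(a) applies. Our estimator samples from the posterior, and we make no claim about efficient algorithms in the hard phase.

\appendices
\section{The potential at the threshold}

We prove Lemma~\ref{shape}. Write $\phi_\lambda=\phi_{\lambda,0}$, so that $\phi_\lambda'(b)=\frac d2[\alpha\lambda\sm(\lambda b)-b/(1-b)]$.

\emph{Existence of $b_*$.} The posterior probabilities in the single-label channel are $p_k=(1+e_k\cdot\hat s)/r$. Therefore
\[
|\Cov(s|\xi)|^2=r^2\Big[\sum p_k^2-2\sum p_k^3+\Big(\sum p_k^2\Big)^2\Big]=d+(r-4)|\hat s|^2+O(|\hat s|^3).
\]
By (G2), $\sm'=1+(r-4)\sm+O(x^{3/2})$, and so $\sm(x)=x+\frac{r-4}2x^2+o(x^2)$. In particular $\sm(x)\le Cx$, and $\Phi(\lambda,0)=0$ for small $\lambda$. At $\lambda=\alpha^{-1/2}$,
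\[
\phi_\lambda'(b)=\frac d2\Big(\frac{r-4}{2\sqrt\alpha}-1\Big)b^2+o(b^2),
\]
which is positive for small $b$. This is the first-order criterion of \cite{source}. As $\Phi$ is continuous and nondecreasing in $\lambda$, we get $0<\lambda_*<\alpha^{-1/2}$ and $\Phi(\lambda_*,0)=0$. Because $\alpha\lambda_*^2<1$, we have $\phi_\lambda<0$ on a fixed interval $(0,c]$ for all $\lambda$ near $\lambda_*$. Any limit of maximizers as $\lambda\downarrow\lambda_*$ is then a positive maximizer at $\lambda_*$.

\emph{Uniqueness.} Let $\mathcal E_r$ be the set of $\alpha\in(0,(r-4)^2/4)$ for which there are at least two positive maximizers. Put
\[
\Upsilon(b)=-b-\log(1-b)=\sum_{k\ge2}\frac{b^k}k,\qquad\bar\alpha(\lambda)=\inf_{0<x<\lambda}\frac{d\,\Upsilon(x/\lambda)}{2\psi(x)} .
\]
The function $\bar\alpha$ does not depend on $\alpha$. We have $\bar\alpha(\lambda_*)=\alpha$, and the infimum is attained at $x=\lambda_*b$ for each positive maximizer $b$. The logarithmic derivative in $\lambda$ of the ratio is $-b\Upsilon'(b)/(\lambda\Upsilon(b))$. This is strictly monotone in $b$, since the series has positive coefficients.

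If $\alpha\in\mathcal E_r$, then $\bar\alpha$ is touched from above at $\lambda_*$ by two smooth functions with different slopes. For a rational $c$ between these slopes, $\lambda_*$ is a strict local maximum of $\bar\alpha(\lambda)-c\lambda$. A real function has only countably many strict local maxima, and $\lambda_*$ determines $\alpha$. So $\mathcal E_r$ is countable.

Now restrict $\alpha$ to a compact subinterval of $(0,(r-4)^2/4)$. There $\lambda_*$ is bounded below. It is also upper semicontinuous in $\alpha$, so $\alpha\lambda_*^2\le1-c$. The positive maximizers therefore stay in a compact subset of $(0,1)$. The function $\psi$ is real analytic on $(0,\infty)$: up to a linear term, it is the integral of a fixed function of linear growth against the $N(xe_1,xI)$ density. This part of $\mathcal E_r$ is thus defined by a first-order formula in analytic functions restricted to compact boxes. Such a subset of $\R$ is a finite union of points and intervals \cite{vdD}. Being countable, it is finite.

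\emph{Positivity of $\sigma$.} Drop the stars and put $x=\lambda b$. The law of $\Lambda_x$ given $s$ does not depend on $s$. As a function of $z$, it has gradient $\sqrt x\,\hat s$ and Hessian $x\Cov(s|\xi)$. Let $c_k$ be the squared norm of its Hermite component of degree $k\ge1$. Then
\[
\sum c_k=\Var\Lambda_x,\qquad\sum kc_k=dxa,\qquad\sum k(k-1)c_k=dx^2\sm'(x).
\]
At the maximizer, $\alpha\lambda a=b/(1-b)$ and $\alpha\lambda^2\sm'(x)\le(1-b)^{-2}$. These imply $x\sm'(x)\le a/(1-b)$. By the Cauchy--Schwarz inequality,
\[
\alpha\Var\Lambda_x\ge\alpha\,\frac{(\sum kc_k)^2}{\sum k^2c_k}\ge\alpha dxa\,\frac{1-b}{2-b}=\frac{db^2}{2-b}\ge\frac{db^2}2 .
\]
Substituting in \eqref{constants} gives $\sigma^2\ge db^4/(2(1-b)^2)>0$. \qed

\end{document}
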